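\documentclass[11pt]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Simpler Private Algorithms for Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering groups individuals according to pairwise labels that mark them as similar or dissimilar. Liu (2022) showed that unweighted complete graphs admit an efficient differentially private constant-factor approximation with additive error $\tilde O(n\sqrt{\Delta^*}/\epsilon)$, where $\Delta^*$ is the largest positive degree. We give a short elementary proof. Our algorithm adds Gaussian noise once to weighted counts of common neighbors, thresholds them, and clusters the resulting graph. The same proof gives additive error $O(n\log n\log(1/\delta)/\epsilon^2)$. By a separate argument we also recover Liu's theorem for general weighted graphs, with an additive error that is nearly linear in $n$.
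\end{abstract}

\section{Introduction}

The input to correlation clustering \cite{bbc04} is a graph $G$ whose edges carry positive or negative labels. A partition of the nodes violates a positive edge by separating its endpoints, and a negative edge by keeping them together. The Minimum Disagreement problem asks for a partition whose violated edges have the least total weight, which we call $\opt(G)$.

When the labels describe relations between people, the output should satisfy differential privacy (DP) \cite{dmns06}. Bun, Eli\'a\v{s} and Kulkarni \cite{bek21} gave the first efficient DP algorithm, with additive error $\tilde O(n^{1.75}/\epsilon)$. The main theorem of Liu \cite[Theorem 4.1]{liu22} gives, for unweighted complete graphs and $\epsilon,\delta\in(0,1/2)$, an efficient $(\epsilon,\delta)$-DP algorithm of expected cost
\begin{equation}\label{eq:liu}
O(1)\cdot\opt(G)+O\left(\frac{n\log^4(n/\delta)}{\epsilon}\sqrt{\Delta^*+\frac{\log(n/\delta)}{\epsilon}}\right).
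\end{equation}
Here $\Delta^*$ is the largest positive degree, and it is not public. The proof follows an adaptive sequence of noisy tests. It uses a potential argument to count the tests that can leak an edge, and a long case analysis to bound the cost. The purpose of this paper is to reach the same guarantee by a much shorter route.

\subsection{Our Contributions}

Our main result implies \eqref{eq:liu} for the whole range of parameters.

\begin{theorem}[Informal]
Unweighted complete graphs admit an efficient $(\epsilon,\delta)$-DP algorithm of expected cost
\[
O(1)\cdot\opt(G)+\tilde O\big(1+n\min\{\Delta^*,\epsilon^{-2}\}\big).
\]
\end{theorem}

The minimum is at most $\sqrt{\Delta^*}/\epsilon$. The proof rests on two short norm inequalities, and the only privacy tool it needs is one application of the Gaussian mechanism.

Liu has a second theorem \cite[Theorem 3.4]{liu22}, for general graphs of total weight $m$. Its guarantee is
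\begin{equation}\label{eq:liu2}
O(\log n)\cdot\opt(G)+O\big(\sqrt{mn/\epsilon}\,\log^2(n/\delta)\big).
\end{equation}
To cover this as well, we prove the following stronger bound by an independent argument.

\begin{theorem}[Informal]
General weighted graphs admit an efficient $(\epsilon,\delta)$-DP algorithm of expected cost $O(\log n)\cdot\opt(G)+\tilde O(n/\epsilon)$.
\end{theorem}

\subsection{Our Techniques}

For complete graphs, we count the common positive neighbors of every pair, giving weight $1/\sqrt d$ to a neighbor of degree $d$. This weighting serves two purposes.

First, it makes the $\ell_2$-sensitivity of the whole matrix of counts a constant, on every graph. So the matrix can be released at once, with noise that does not depend on the input. Inside an isolated clique on $d$ nodes each count equals $\sqrt d$, which exceeds the noise once $d$ is about $\epsilon^{-2}$, up to logarithms.

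Second, it turns each neighborhood into a unit vector. Row $u$ of the matrix is the sum of the unit vectors of the neighbors of $u$, so after scaling it is an averaged version of row $u$ of the adjacency matrix. A variance computation shows that averaging moves the adjacency matrix by at most $12\,\opt(G)$ in squared Frobenius norm. Thresholding therefore gives a private graph that is close to $G$ in Hamming distance, and any non-private algorithm can finish the job.

For general graphs, we solve one regularized relaxation, release a Gaussian sketch of its solution, and round the sketch. This avoids the private cut-release mechanism that \cite{liu22} uses as a black box.

\subsection{More Related Work}

The closest earlier work is by Cohen-Addad et al.\ \cite{cfl22}, who obtain a constant factor with additive error $O(n\log^2n\log(1/\delta)/\epsilon^2)$ on complete graphs, and an $\Omega(n)$ lower bound. They privatize the algorithm of \cite{clm21} through three rounds of noisy tests, one of them with degree-dependent noise. They then take connected components using the true edges, so they must also prove that a single edge is unlikely to change the output. Our proof has no counterpart to that step, needs no composition theorem, and saves a factor $\log n$. Eli\'a\v{s} et al.\ \cite{ekk26} recently reached the much better ratio $1.387$ with nearly linear error, by running a private multiplicative-weights method on top of \cite{cfl22}. We do not optimize the ratio.

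Several of our ingredients have precedents. Releasing a synthetic graph and then clustering it is the plan of \cite{bek21}. Both \cite{liu22} and \cite{cfl22} compare neighborhoods of size $d$ under noise of order $\sqrt d$. Fan et al.\ \cite{flp26} apply the Gaussian mechanism to the squared adjacency matrix of a bounded-degree graph, for spectral approximation. Discounting common neighbors by degree is familiar from link prediction \cite{aa03}, and Davies, Moseley and Newman \cite{dmn23} relate neighborhood overlap to the optimal clustering cost. What we add is that the weight $1/\sqrt d$ yields both Lemma~\ref{lem:sens} and Lemma~\ref{lem:avg}.

For general graphs, the privacy method is log-determinant regularization followed by Gaussian sampling. It is due to Eli\'a\v{s}, Kapralov, Kulkarni and Lee \cite{ekkl20} and was developed further for cut release in \cite{flp26,ekk26,lm26}. In particular, \cite{ekk26} also estimates all pairwise distances from logarithmically many samples. We apply the method once, directly to the metric relaxation of \cite{cgw05,defi06}.

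\subsection{Outline}

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:complete} proves the main theorem. Section~\ref{sec:general} treats general graphs and is not needed for the main theorem.

\section{Preliminaries}\label{sec:prel}

Throughout, $V=\{1,\dots,n\}$ with $n\ge2$, and $\epsilon,\delta\in(0,1/2)$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices). As usual, algorithms may use real arithmetic and sample from continuous distributions.

\begin{definition}[Correlation clustering]
A signed graph $G$ assigns a real number $s_G(uv)$ to each unordered pair of nodes. The sign is the label, and $w_G(uv)=|s_G(uv)|$ is the weight. The graph is \emph{unweighted complete} if all weights are $1$. For a partition $\C$ of $V$, let $\dis(\C,G)$ be the total weight of violated edges, and let $\opt(G)=\min_\C\dis(\C,G)$.
\end{definition}

\begin{definition}[Differential privacy]
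Graphs $G,G'$ are \emph{neighboring} if $\|s_G-s_{G'}\|_1\le2$. For unweighted complete graphs, this means that at most one label differs. An algorithm is $(\epsilon,\delta)$-DP if $\Pr[\ALG(G)\in S]\le e^\epsilon\Pr[\ALG(G')\in S]+\delta$ for all neighboring $G,G'$ and all events $S$.
\end{definition}

Processing a DP output without looking at the input again preserves DP. We use two textbook facts.

\begin{fact}[Gaussian mechanism, {\cite[Theorem A.1]{dr14}}]\label{fact:gauss}
Suppose $\|f(G)-f(G')\|\le b$ for all neighboring $G,G'$. If $\sigma>b\sqrt{2\log(1.25/\delta)}/\epsilon$, then adding independent $\Gauss(0,\sigma^2)$ noise to the coordinates of $f(G)$ is $(\epsilon,\delta)$-DP.
\end{fact}

The non-private algorithm \textsc{Pivot} repeatedly picks a uniformly random remaining node and removes it, together with its remaining positive neighbors, as a cluster.

\begin{fact}[\cite{acn08}]\label{fact:pivot}
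On an unweighted complete graph $H$, the expected cost of \textsc{Pivot} is at most $3\,\opt(H)$.
\end{fact}

Appendix~\ref{app} recalls its one-paragraph proof.

\section{Unweighted Graph}\label{sec:complete}

Let $G$ be unweighted and complete. Let $N(u)$ consist of $u$ \emph{itself} and its positive neighbors. Write $d_u=|N(u)|$, and let $a_u\in\{0,1\}^V$ be the indicator vector of $N(u)$. The statistics we release are
\[
r_u=\sqrt{d_u}\qquad\text{and}\qquad M_{uv}=\sum_{x\in N(u)\cap N(v)}\frac1{\sqrt{d_x}}.
\]

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} runs in polynomial time, is $(\epsilon,\delta)$-DP, and satisfies
\[
\E[\dis(\ALG,G)]\le O(1)\cdot\opt(G)+O\left(1+n\min\left\{\Delta^*,\ \frac{\log n\log(1/\delta)}{\epsilon^2}\right\}\right).
\]
\end{theorem}

The minimum of two numbers is at most their geometric mean. The additive term is therefore $O(1+n\sqrt{\Delta^*}\log(n/\delta)/\epsilon)$, and Liu's bound \eqref{eq:liu} follows.

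\begin{algorithm}[ht]
\caption{Private clustering of a complete graph}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\sigma=6\sqrt{\log(1/\delta)}/\epsilon$ and $\tau=3\sigma\sqrt{\log n}$.
\STATE Add independent $\Gauss(0,\sigma^2)$ noise to every entry of $M$ and $r$, obtaining $\tilde M$ and $\tilde r$.
\STATE Form an unweighted complete graph $H$: for $u<v$, the pair $uv$ is positive if and only if $\tilde M_{uv}-\tilde r_u/2\ge 3\tau/2$.
\STATE Output $\textsc{Pivot}(H)$.
\end{algorithmic}
\end{algorithm}

The algorithm takes $O(n^3)$ arithmetic operations. We consider privacy first and utility second.

\subsection{Privacy Guarantee}

\begin{lemma}\label{lem:sens}
Changing one label moves $(M,r)$ by at most $3$ in Euclidean norm.
\end{lemma}

\begin{proof}
By symmetry, assume that a negative edge becomes positive. In the expansion $M=\sum_x a_xa_x^\top/\sqrt{d_x}$, only the terms of its two endpoints change. Let $a,a'$ be the old and new indicator vectors of one endpoint, so that $\|a\|^2=\langle a,a'\rangle=d\ge1$ and $\|a'\|^2=d+1$. Then
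\[
\left\|\frac{aa^\top}{\sqrt d}-\frac{a'a'^\top}{\sqrt{d+1}}\right\|^2
=2d+1-\frac{2d^2}{\sqrt{d(d+1)}}
\le 2d+1-\frac{2d^2}{d+1/2}\le2.
\]
So $M$ moves by at most $2\sqrt2$. Two coordinates of $r$ change, each by $\sqrt{d+1}-\sqrt d\le1/2$. The total squared change is at most $8+1/2<9$.
\end{proof}

Since $1.25/\delta<\delta^{-2}$, Fact~\ref{fact:gauss} shows that $(\tilde M,\tilde r)$ is $(\epsilon,\delta)$-DP. Lines 3 and 4 do not read $G$, so Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP.

\subsection{Utility Analysis}

Define $R_u\in\R^V$ by $R_u(v)=M_{uv}/\sqrt{d_u}$. If $\opt(G)=0$, then $R_u=a_u$. The next lemma shows that this identity is robust.

\begin{lemma}\label{lem:avg}
$\sum_u\|R_u-a_u\|^2\le12\,\opt(G)$.
\end{lemma}

\begin{proof}
Consider the nonnegative unit vectors $y_u=a_u/\sqrt{d_u}$. By definition,
\[
R_u-a_u=\frac1{\sqrt{d_u}}\sum_{x\in N(u)}(y_x-y_u).
\]
The sum has $d_u$ terms, so Cauchy--Schwarz gives
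\begin{equation}\label{eq:energy}
\sum_u\|R_u-a_u\|^2\le\sum_u\sum_{x\in N(u)}\|y_x-y_u\|^2 .
\end{equation}
Fix an optimal clustering. At most $2\,\opt(G)$ ordered pairs $(u,x)$ in \eqref{eq:energy} join different clusters. Each contributes at most $2$, for a total of at most $4\,\opt(G)$.

Now take a cluster $C$ and put $z=\one_C/\sqrt{|C|}$. For $u\in C$, let $c=\langle y_u,z\rangle\in[0,1]$. The squared distance from $\one_C$ to the line spanned by $y_u$ is $|C|(1-c^2)$, and $a_u$ lies on that line. Hence
\[
\|a_u-\one_C\|^2\ge|C|(1-c^2)\ge|C|(1-c)=\tfrac12|C|\,\|y_u-z\|^2 .
\]
Expanding the squares around $z$, we obtain
\[
\sum_{u,x\in C}\|y_x-y_u\|^2
=2|C|\sum_{u\in C}\|y_u-z\|^2-2\Big\|\sum_{u\in C}(y_u-z)\Big\|^2
\le4\sum_{u\in C}\|a_u-\one_C\|^2 .
\]
Finally, $\|a_u-\one_C\|^2$ is the number of violated edges at $u$, and these numbers add up to $2\,\opt(G)$ over all nodes. So pairs inside clusters contribute at most $8\,\opt(G)$ to \eqref{eq:energy}.
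\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the cost bound remains. Let $D$ be the number of pairs labeled differently in $G$ and $H$. The costs of any clustering on the two graphs differ by at most $D$. By Fact~\ref{fact:pivot},
\begin{equation}\label{eq:transfer}
\E[\dis(\ALG,G)]\le\E[3\,\opt(H)+D]\le3\,\opt(G)+4\,\E[D].
\end{equation}

Line 3 uses at most $n^2$ noise variables. Each exceeds $\tau$ in absolute value with probability at most $2e^{-\tau^2/(2\sigma^2)}\le2n^{-4}$. As $D\le n^2/2$, the event that one of them does so contributes at most $1$ to $\E[D]$.

Outside this event, $\tilde M_{uv}-\tilde r_u/2$ is within $3\tau/2$ of $\sqrt{d_u}\,(R_u(v)-1/2)$. Thus for $u<v$,
\[
uv\text{ positive in }H\ \Longrightarrow\ R_u(v)\ge\frac12,
\qquad
uv\text{ negative in }H\ \Longrightarrow\ R_u(v)<\frac12+\frac{3\tau}{\sqrt{d_u}}.
\]
So if $G$ and $H$ differ on $uv$, then either $|R_u(v)-a_u(v)|\ge1/4$, or $uv$ is positive in $G$ and $d_u<144\tau^2$. Lemma~\ref{lem:avg} allows at most $16\cdot12\,\opt(G)$ pairs of the first kind. Each $u$ accounts for at most $\min\{\Delta^*,144\tau^2\}$ pairs of the second kind. Therefore
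\[
\E[D]\le192\,\opt(G)+n\min\{\Delta^*,144\tau^2\}+1 .
\]
Substituting this in \eqref{eq:transfer}, with $\tau=18\sqrt{\log n\log(1/\delta)}/\epsilon$, proves the theorem.
\end{proof}

\begin{remark}[High probability]
For $\beta\in(0,1)$, replace $\log n$ by $\log(n/\beta)$ in $\tau$. The noise bound then fails with probability at most $\beta/2$. Run \textsc{Pivot} $\lceil\log_2(2/\beta)\rceil$ times and keep the clustering that is cheapest on $H$. By Markov's inequality, it costs more than $6\,\opt(H)$ on $H$ with probability at most $\beta/2$. So the cost bound holds with probability $1-\beta$, with $\log(n/\beta)$ in place of $\log n$, and privacy is unchanged.
\end{remark}

\section{General Graph}\label{sec:general}

Now let $G$ be any signed graph of total weight at most $m$, with positive edges $E^+$ and negative edges $E^-$. We treat $m$ as public; Remark~\ref{rem:m} removes this assumption. Put $L=\log((n+\epsilon m)/\delta)$.

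\begin{theorem}\label{thm:general}
Algorithm~\ref{alg:general} runs in polynomial time, is $(\epsilon,\delta)$-DP, and satisfies
\[
\E[\dis(\ALG,G)]\le O(\log n)\cdot\big(\opt(G)+nL/\epsilon\big).
\]
\end{theorem}

To deduce \eqref{eq:liu2}, let $q=\epsilon m/n$. If $q\le1$, every clustering costs at most $m\le\sqrt{mn/\epsilon}$. If $q>1$, then $L=\log(n/\delta)+\log(1+q)\le2\sqrt q\log(n/\delta)$, and $n\sqrt q/\epsilon=\sqrt{mn/\epsilon}$.

For rounding we use the standard random decomposition of a metric.

\begin{fact}[\cite{bartal96,ckr05}]\label{fact:ldd}
Given a metric $\rho$ on $n$ points, one can sample in polynomial time a partition into sets of diameter at most $1/4$ that separates each pair $u,v$ with probability $O(\log n)\,\rho(u,v)$.
\end{fact}

Let $\K$ be the convex set of symmetric positive definite matrices $X$ with unit diagonal and entries in $[0,1]$ for which $1-X_{uv}$ satisfies the triangle inequality. Define
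\[
\cost_G(X)=\sum_{uv\in E^+}w_G(uv)(1-X_{uv})+\sum_{uv\in E^-}w_G(uv)X_{uv}.
\]
Up to a term independent of $X$, this equals $-\sum_{u<v}s_G(uv)X_{uv}$.

\begin{algorithm}[ht]
\caption{Private clustering of a general graph}\label{alg:general}
\begin{algorithmic}[1]
\STATE Set $k=\lceil100L\rceil$, $\lambda=11k/\epsilon$, and $F_G(X)=\cost_G(X)-\lambda\log\det X$.
\STATE Deterministically find $X\in\K$ with $F_G(X)\le\inf_\K F_G+1/\lambda$.
\STATE Draw independent $g^1,\dots,g^k\sim\Gauss(0,X)$.
\STATE Give each pair the length $\ell(uv)=\frac1{2k}\sum_j(g^j_u-g^j_v)^2$, and let $\rho$ be the shortest-path metric.
\STATE Output the partition that Fact~\ref{fact:ldd} gives for $\rho$.
\end{algorithmic}
\end{algorithm}

Line 2 is a convex program that can be solved in polynomial time (Appendix~\ref{app}). We first show that its solution is stable.

\begin{lemma}\label{lem:stable}
Let Line 2 return $X,X'$ on neighboring graphs $G,G'$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $B=X'^{-1/2}XX'^{-1/2}$. Then $\gamma:=\big(\sum_i(\mu_i-1)^2\big)^{1/2}\le11/\lambda$.
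\end{lemma}

\begin{proof}
We have $X-X'=X'^{1/2}(B-I)X'^{1/2}$, and the columns of $X'^{1/2}$ are unit vectors. So every entry of $X-X'$ has absolute value at most $\min\{1,\gamma\}$. Let $Z=(X+X')/2\in\K$. Adding $F_G(X)\le F_G(Z)+1/\lambda$ and $F_{G'}(X')\le F_{G'}(Z)+1/\lambda$ gives
\[
\lambda\log\frac{(\det Z)^2}{\det X\det X'}
\le\frac12\sum_{u<v}\big(s_G(uv)-s_{G'}(uv)\big)(X_{uv}-X'_{uv})+\frac2\lambda
\le\min\{1,\gamma\}+\frac2\lambda .
\]
Since $\log x\ge1-1/x$, the left side is
\[
\lambda\sum_i\log\frac{(1+\mu_i)^2}{4\mu_i}\ge\lambda\sum_i\Big(\frac{\mu_i-1}{\mu_i+1}\Big)^2 .
\]
As $\lambda\ge18$, each squared ratio is at most $1/9$, so $\mu_i\le2$. It follows that $\lambda\gamma^2/9\le\gamma+2/\lambda$, which forces $\lambda\gamma\le11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Privacy.} Keep the notation of Lemma~\ref{lem:stable} and put $\xi_i=\mu_i-1$. Let $\Lambda$ be the logarithm of the ratio of the densities of $(g^1,\dots,g^k)$ under $X$ and under $X'$. It suffices to show that $\Pr[\Lambda>\epsilon]\le\delta$ under $X$. After diagonalizing, $\Lambda=\frac12\sum_{j\le k}\sum_{i\le n}\big(\xi_iz_{ij}^2-\log(1+\xi_i)\big)$ with independent standard Gaussians $z_{ij}$. Take $t=\lambda/22\ge1$, so that $t\gamma\le1/2$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
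\[
\log\E[e^{t\Lambda}]=-\frac k2\sum_i\big(\log(1-t\xi_i)+t\log(1+\xi_i)\big)\le\frac k2(t^2+t)\gamma^2\le\frac k4 .
\]
Since $t\epsilon=k/2$, Markov's inequality gives $\Pr[\Lambda>\epsilon]\le e^{-k/4}\le\delta$.

\emph{Utility.} Let $Y=\sum_C\one_C\one_C^\top$, summed over the clusters of an optimal clustering, so that $\cost_G(Y)=\opt(G)$. The matrix $W=(X+Y)/2$ lies in $\K$. Also $W\succeq X/2$, so $\log\det W\ge\log\det X-n\log2$. Thus $F_G(X)\le F_G(W)+1/\lambda$ yields
\begin{equation}\label{eq:frac}
\cost_G(X)\le\opt(G)+2\lambda n .
\end{equation}

Each $\ell(uv)/(1-X_{uv})$ has distribution $\chi_k^2/k$, and the standard tail bound gives $\Pr[|\chi^2_k/k-1|>1/2]\le2e^{-k/32}$. So all these ratios lie in $[1/2,3/2]$, except with probability $n^2e^{-k/32}\le1/(n+\epsilon m)$. The exceptional event adds at most $1/\epsilon$ to the expected cost. Outside it, the triangle inequality for $1-X_{uv}$ gives
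\[
\tfrac12(1-X_{uv})\le\rho(u,v)\le\tfrac32(1-X_{uv}).
\]
A positive edge is then violated with probability $O(\log n)(1-X_{uv})$. A negative edge can be violated only if $\rho(u,v)\le1/4$, which implies $X_{uv}\ge1/2$, so it is violated with probability at most $2X_{uv}$. The expected cost is therefore at most $O(\log n)\,\cost_G(X)+1/\epsilon$, and \eqref{eq:frac} finishes the proof.
\end{proof}

\begin{remark}\label{rem:m}
The privacy proof never uses that $m$ bounds the weight. If the total weight $m$ is private, run the algorithm with $\hat m=\max\{0,m+\mathrm{Lap}(2/\epsilon)\}$. By the Laplace mechanism and basic composition \cite{dr14}, this is $(2\epsilon,\delta)$-DP. The numbers $n+\epsilon m$ and $n+\epsilon\hat m$ agree up to a factor $1+\epsilon|m-\hat m|$, whose mean is at most $3$. So the expectations of $L$ and of the exceptional cost grow only by constant factors. Halving $\epsilon$ recovers the theorem.
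\end{remark}

\appendix
\section{More Preliminaries}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:pivot}, following \cite{acn08}]
Call a triple $T$ \emph{bad} if exactly two of its edges are positive. Let $p_T$ be the probability that a node of $T$ is picked while all three remain. An edge $uv$ is violated exactly when, with $u$ and $v$ both remaining, a node $x$ is picked such that $\{u,v,x\}$ is bad. By symmetry, this event has probability $p_{\{u,v,x\}}/3$. For fixed $uv$ these events are disjoint, since each removes $u$ or $v$. Summing over bad triples, the expected cost is therefore $\sum_Tp_T$, and $\sum_{T\supset e}p_T\le3$ for every edge $e$. An optimal clustering violates an edge of every bad triple, so $\sum_Tp_T\le3\,\opt(H)$.
\end{proof}

\paragraph{Solving Line 2 of Algorithm~\ref{alg:general}.}
Let $m_G$ be the true total weight and $\theta=1/(2\lambda(1+m_G))$. On $\K$ we have $\det X\le1$, so $F_G\ge0$, while $F_G(I)\le m_G$. By convexity, replacing $X$ by $(1-\theta)X+\theta I$ raises $F_G$ by at most $1/(2\lambda)$. It thus suffices to minimize $F_G$ to accuracy $1/(2\lambda)$ over $\{X\in\K:X\succeq\theta I\}$. In the off-diagonal coordinates, this convex set lies in the unit cube, contains a ball of radius $\Omega(1/n)$ around the all-$\frac12$ point, and has an efficient separation oracle. On it, $F_G$ is convex with Lipschitz constant polynomial in $n$, $m_G$ and $\lambda$. The ellipsoid method \cite{gls88} therefore reaches the required accuracy in time polynomial in $n$ and $\log(\lambda(1+m_G))$.

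\end{document}
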